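# A cube-root barrier for prespecified super-uniformity rewards in online FWER control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete test leaves part of its nominal level unused. The super-uniformity reward of Döhler, Meah and Roquain passes this part to later tests through a kernel fixed in advance. We determine how much power such a rule must lose under online control of the family-wise error rate (FWER) at a level $\alpha\le1/2$. The loss is the expected number of true discoveries of the best Bonferroni allocation in hindsight, divided by one plus that of the procedure. It is taken in the worst case over the supports of $T$ tests and over two-group models with a common concave alternative. With the best spending sequence, the rectangular kernel of bandwidth $h\le T$ has a loss of order $\max(h,\sqrt{T/h})$. No prespecified reward, even a time-varying one, improves on the order $(T/\log T)^{1/3}$, and a geometric kernel attains it. A bandwidth that depends on the wealth already spent reduces the loss to at most $\log T+2$. This is optimal, including the leading constant, among non-randomized procedures that are valid under arbitrary dependence.

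## 1 Introduction

### 1.1 Background

In online multiple testing, each hypothesis must be decided before the next one is seen. The online Bonferroni procedure (OB) controls the FWER by testing the $t$-th hypothesis at level $\alpha\gamma_t$, where $\sum_t\gamma_t\le1$ (Foster and Stine, 2008). A discrete test usually cannot attain this level. Döhler, Meah and Roquain (2024), hereafter DMR, call the unused part the *super-uniformity reward*. Their procedure $\rho$OB distributes it over later tests, by default evenly over the next $h$.

Every bandwidth $h$ improves on OB, but this does not say how close $\rho$OB comes to the best use of the budget. In their Section 7.3, DMR leave open how to tune $h$ and how to choose it from the data. We answer both questions for the FWER, in a minimax sense.

### 1.2 Existing literature on power and recycling

Offline corrections for discreteness go back to Tarone (1990) and Westfall and Wolfinger (1997). Bretz et al. (2009) pass significance levels along a weighted graph, and Fischer, Bofill Roig and Brannath (2023) develop such graphs for the online procedures of Tian and Ramdas (2021). Fischer (2023) gives an exhaustive version of the latter procedures. For e-values, unused evidence is recycled by Kuang, Gang and Xia (2026) and by Xu, Fischer and Ramdas (2026).

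These works mainly establish validity and domination over a base procedure. Limits on the performance of online FDR procedures are studied by Chen and Arias-Castro (2021) and Hao et al. (2026). We know of no earlier minimax bound for rewarded procedures.

### 1.3 Contributions of the paper

Table 1 lists the results for the loss $L_T$ described in the abstract and defined in Section 2.2.

| Class of procedures | Smallest possible $L_T$ | Result |
|---|---|---|
| $\rho$OB, rectangular kernel, $h\le T$ | $\asymp\max(h,\sqrt{T/h})$ | Theorem 3.1 |
| All prespecified rewards | $\asymp(T/\log T)^{1/3}$ | Theorem 3.2 |
| Adaptive procedure $\rho$AOB | $\gtrsim(T/\log T)^{1/4}$ | Proposition 3.4 |
| Non-randomized, valid under arbitrary dependence | $\sim\log T$ | Theorem 4.2 |
| Non-randomized, valid under independence | $\sim\frac{\alpha}{-\log(1-\alpha)}\log T$ | Theorem 4.2 |

*Table 1: Overview of the results.*

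The main contribution is the lower bound in the second row, which covers every spending sequence and every prespecified recycling graph. It rests on a screening lemma for Markov chains (Lemma A.1).

For open-ended streams the gap is exponential. Every prespecified reward can be held to $O(\log N)$ expected true discoveries on a stream where one fixed online procedure makes at least of order $N/\log^2N$ (Theorems 3.3 and 4.1).

### 1.4 Relation to delayed spending and online knapsacks

The optimal procedure of Section 4 is a version of *delayed spending* that leaves no gaps in the budget. DMR describe delayed spending in their Appendix B and credit it to A. Ramdas. They also give a hybrid variant, and they note that $\rho$OB handles a delayed start poorly. That observation is our starting point.

Thresholds that depend on the capacity already used, and matching logarithmic lower bounds, are known for online knapsacks (Zhou, Chakrabarty and Lukose, 2008). Item sizes proportional to $1/t$ are a standard hard instance (see Boyar, Favrholdt and Larsen, 2022). Section 4 adapts these ideas to an unknown power function and to procedures constrained only by their FWER. No knapsack theorem is used in the proofs.

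## 2 Preliminaries

### 2.1 Setting and procedures

Fix $\alpha\in(0,1/2]$. A *stream* is a deterministic sequence of closed sets $S_t\subset[0,1]$ containing $0$ and $1$. The $p$-value $p_t$ lies in the support $S_t$, and under the null it satisfies
$$\mathbf P(p_t\le u)\le F_t(u):=\max(S_t\cap[0,u]).$$
All our lower bounds use finite supports only. A test is *blank* if $S_t=\{0,1\}$, like Fisher's exact test on a table without events. Otherwise it is *informative*.

A *procedure* rejects at time $t$ if $p_t\le\alpha_t$, where $\alpha_t\ge0$ is a non-randomized function of $S_1,\dots,S_t$ and $p_1,\dots,p_{t-1}$. It may be tuned to an upper bound $T$ on the length of the stream. Its effective level and its reward are
$$a_t=F_t(\alpha_t),\qquad \rho_t=\alpha_t-a_t.$$
A test is *fine* for the procedure if $\rho_t=0$.

A procedure is *valid under arbitrary dependence* if its FWER is at most $\alpha$ for every stream, every set of true nulls and every joint law as above. It is *valid under independence* if this holds whenever the $p$-values are independent. Deterministic critical values with $\sum_ta_t\le\alpha$ are valid in both senses, by the union bound.

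### 2.2 Power and loss

Power is evaluated in a two-group model. Let $(\theta_t,U_t)$ be i.i.d., where $\theta_t=1$ marks a false null and $U_t$ is uniform on $[0,1]$ given $\theta_t=0$. Assume that
$$G(u)=\mathbf P(\theta_t=1,\ U_t\le u)$$
is concave on $[0,1]$ with $G(0)=0$. We observe $U_t$ rounded up to the support, $p_t=\min(S_t\cap[U_t,1])$. The expected number of true discoveries and its oracle counterpart are
$$D=\mathbf E\sum_tG(a_t),\qquad D^*=\max\Big\{\sum_tG(a_t^*):\ a^*_t\in S_t,\ \sum_ta_t^*\le\alpha\Big\}.$$
Thus $D^*$ is the value of the constrained spending problem of DMR (Section 7.2) when the stream and $G$ are known. The *loss* of a procedure is
$$L_T=\sup\frac{D^*}{1+D},$$
where the supremum is over all $G$ and all streams of length at most $T$. The added $1$ discounts problems in which even the oracle expects few discoveries.

Most of our examples use
$$G_N(u)=\tfrac12\min(1,Nu/\alpha).$$
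Under $G_N$, each null is false with probability $1/2$, and level $\alpha/N$ suffices to detect a false null.

### 2.3 Prespecified rewards

**Definition 2.1.** Let $\gamma_t\ge0$ and $g_{s,t}\ge0$ be fixed numbers with $\sum_t\gamma_t\le1$ and $\sum_{t>s}g_{s,t}\le1$. The associated *prespecified reward* is the procedure
$$\alpha_t=\alpha\gamma_t+\sum_{s<t}g_{s,t}\,\rho_s.\tag{1}$$

Summing (1) gives $\sum_ta_t\le\alpha$, so the procedure is valid. The procedure $\rho$OB is the case $g_{s,t}=\gamma'_{t-s}$ for a *kernel* $\gamma'$. The rectangular kernel is $\gamma'_j=\mathbf 1\{j\le h\}/h$, and the geometric kernel is $\gamma'_j=h^{-1}(1-1/h)^{j-1}$. Definition 2.1 also allows bandwidths that grow with time.

The choice $\gamma_t=a_t^*/\alpha$ gives $D=D^*$. Hence the oracle is $\rho$OB itself, tuned in hindsight.

## 3 Limits of prespecified rewards

All proofs are in Appendix A.

### 3.1 Warming-up: the rectangular kernel

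Consider 20,000 blank tests followed by $N=10{,}000$ tests with support $[0,1]$. Under $G_N$ we have $D^*=5000$. After $h$ informative tests, $\rho$OB has no reward left, so that
$$D\le \frac h2+\frac N2\sum_{t=20001}^{30000}\gamma_t.$$
DMR's defaults $h=100$ and $\gamma_t\propto t^{-1.6}$ give $D<53$. Taking $\gamma_t\propto1/t$ on the 30,000 tests gives $D<237$. With this second sequence, the procedure of Section 4 has $D>1550$.

A larger bandwidth helps on this stream. However, it dilutes the wealth, so that tests with a large minimal $p$-value cannot reject. These two effects determine the loss.

**Theorem 3.1.** *For integers $1\le h\le T$, the procedure $\rho$OB with rectangular kernel satisfies*
$$\tfrac1{32}\max\big(h,\sqrt{T/h}\big)\le\inf_\gamma L_T\le47\max\big(h,\sqrt{T/h}\big).$$
*The upper bound holds for the spending sequence*
$$\gamma_t=\tfrac12\gamma'_t+\tfrac1{2T}\mathbf 1\{t\le T\}.\tag{2}$$

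The minimax bandwidth and its loss are therefore both of order $T^{1/3}$.

### 3.2 A lower bound for all prespecified rewards

Heavy-tailed, multiscale or time-varying kernels might seem to avoid this trade-off. They gain only a factor of order $(\log T)^{1/3}$.

**Theorem 3.2.** *Let $T\ge3$.*

*(i) Every prespecified reward satisfies $L_T\ge\frac1{65}(T/\log T)^{1/3}$.*

*(ii) With the geometric kernel of bandwidth $h=\max\{2,(T/\log T)^{1/3}\}$ and the sequence (2), $\rho$OB satisfies $L_T\le C(T/\log T)^{1/3}$ for an absolute constant $C$.*

The idea behind (i) is that unspent wealth moves through time as a Markov chain. To reject at tests with minimal $p$-value $\alpha/n$, the chain must visit most times with probability at least $1/n$. Then $O(n\log T)$ well-placed fine tests absorb nearly all the wealth heading for some large group of later tests.

**Theorem 3.3.** *For every prespecified reward defined for all $t\ge1$, there is a constant $C$ with the following property. For each integer $N\ge2$, some finite stream with at most $CN$ informative tests has, under $G_N$,*
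$$D^*\ge N/4\qquad\text{and}\qquad D\le C\log N.$$

### 3.3 The adaptive procedure

Let $\lambda\in[0,1)$ and $C_t=\mathbf 1\{p_t\ge\lambda\}$. The procedure $\rho$AOB of DMR uses $\alpha_t=\alpha_t^0+y_t$, where $y_1=0$ and
$$\alpha^0_t=\alpha(1-\lambda)\gamma_{1+C_1+\dots+C_{t-1}},\qquad y_t=\sum_{s<t}C_s\gamma'_{t-s}\rho_s+(1-C_{t-1})y_{t-1}.\tag{3}$$
It reacts to past $p$-values and so is not covered by Theorem 3.2. Its loss is still polynomial, although we obtain a smaller exponent.

**Proposition 3.4.** *There is an absolute constant $c>0$ such that $\rho$AOB satisfies $L_T\ge c(T/\log T)^{1/4}$ for all $\gamma,\gamma',\lambda$ and all $T\ge3$.*

## 4 Optimal online FWER control

### 4.1 A wealth-dependent bandwidth

Let $T\le\infty$, and let $(\gamma_t)_{t\le T}$ be positive and nonincreasing with sum at most $1$. Let $\bar\gamma$ be the linear interpolation of $t\mapsto\gamma_t$. Let $\Gamma$ be that of $t\mapsto\gamma_1+\dots+\gamma_t$, with $\Gamma(0)=0$.

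**Definition 4.1.** The *wealth-clock procedure* is given by
$$\alpha_t=\alpha\,\bar\gamma(n_t+1),\qquad\text{where}\quad\alpha\,\Gamma(n_t)=\sum_{s<t}a_s.$$

The clock $n_t$ is the time at which OB would have nominally spent what has actually been spent.

To see this as a choice of bandwidth, put $W_t=\alpha-\sum_{s<t}a_s$. When $\gamma=\gamma'$ is the geometric kernel, $\rho$OB reduces to $\alpha_t=W_t/h$. Definition 4.1 reads $\alpha_t=W_t/h_t$ with $h_t=(1-\Gamma(n_t))/\bar\gamma(n_t+1)$. This bandwidth depends on past supports, which for Fisher tests are given by the table margins.

**Theorem 4.1.** *The wealth-clock procedure is valid under arbitrary dependence and satisfies $\alpha_t\ge\alpha\gamma_t$. Suppose that $\gamma_t\ge1/(t\,\ell(t))$ for a positive nondecreasing function $\ell$. Then, for every $G$ and every stream with at most $k\le T$ informative tests,*
$$D^*\le(1+\ell(k))(1+D).$$

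With $\gamma_t\propto1/t$ on $\{1,\dots,T\}$, this gives $L_T\le\log T+2$. With $\gamma_t\propto1/(t\log^2(t+1))$, no horizon is needed, and $D$ is at least of order $N/\log^2N$ on the streams of Theorem 3.3.

### 4.2 A lower bound for all procedures

The next result covers procedures that use past $p$-values in any way.

**Theorem 4.2.** *Put $\beta=\alpha$ if validity is required under arbitrary dependence, and $\beta=-\log(1-\alpha)$ if it is required under independence.*

*(i) The infimum of $L_T$ over valid non-randomized procedures is $(\alpha/\beta)\log T+O(\log\log T)$.*

*(ii) Let $\ell$ be positive and nondecreasing. A single non-randomized procedure, valid for all horizons and with $L_T=O(\ell(T))$, exists if and only if $\sum_t1/(t\,\ell(t))<\infty$.*

Randomization has to be excluded here. Rejecting everything with probability $\alpha$ controls the FWER and has loss at most $1/\alpha$.

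## 5 Discussion

### 5.1 Conclusion

For the loss $L_T$, tuning a prespecified reward can achieve the order $(T/\log T)^{1/3}$ and no better. Letting the bandwidth follow the spent wealth achieves $\log T$ and preserves domination over OB. Beyond that, independence and past $p$-values improve the leading term only by the factor $\alpha/\beta$.

### 5.2 Future directions

These are worst-case results under a common alternative, and the constants in Section 3 are not optimized. They are compatible with the good performance that DMR report for $\rho$OB on their data. The optimal exponent for $\rho$AOB lies between $1/4$ and $1/3$, and we have not determined it. We also do not treat the marginal FDR, where rejections create new wealth and a different oracle is needed.

## Appendix A: Proofs

We always have $1/2\le L_T\le T$. For the left inequality, take one test with support $\{0,\alpha,1\}$ and $G(u)=\min(1,u/\alpha)$. Bounds on $L_T$ with unspecified constants therefore need only be proved for large $T$.

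### A.1 Lower bounds for prespecified rewards

Consider the Markov chain that starts at $t$ with probability $\gamma_t$, moves from $s$ to $t$ with probability $g_{s,t}$, and stops with the remaining probabilities. Let $V$ be the set of times it visits, and put $u_t=\mathbf P(t\in V)$. If the tests in a set $E$ are fine, then
$$\alpha_t\le\alpha\,\mathbf P\big(t\in V,\ V\cap E\cap[1,t)=\emptyset\big).\tag{4}$$
This follows from (1) by induction, since $\rho_s=0$ on $E$ and $\rho_s\le\alpha_s$ elsewhere.

We use two streams. In both, all unspecified tests are blank.

*Stream (a).* Suppose that $n$ times satisfy $u_t<1/n$, and give them the support $\{0,\alpha/n,1\}$. By (4) with $E=\emptyset$, none of these tests can reject. Under $G_n$ we get $D=0$ and $D^*=n/2$.

*Stream (b).* Let a set of times $K$ precede a set $B$ with $|B|\le N$. On $K\cup B$ take $S_t=\{0,\alpha/N,\alpha_t,1\}$, which is legitimate because $\alpha_t$ depends only on earlier supports. With $E=K\cup B$, the events in (4) are disjoint for $t\in B$. Under $G_N$ this gives
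$$2D\le|K|+N\,\mathbf P(V\cap K=\emptyset,\ V\cap B\ne\emptyset),\qquad2D^*\ge|B|.\tag{5}$$

Now let $n=\lfloor2L_T\rfloor+1$. Since $n/2>L_T\ge1/2$, stream (a) shows that
$$n\le4L_T\quad\text{and}\quad|\{t\le T:u_t<1/n\}|<n.\tag{6}$$

Finally, suppose that $g_{s,t}=\gamma'_{t-s}$. Let $X$ have law $\gamma'$, with the missing mass at infinity, and put $\mu=\mathbf E\min(X,T)$. The steps taken from times in $[1,T]$, each truncated at $T$, sum to at most $2T$. Wald's identity gives
$$\sum_{t\le T}u_t\le2T/\mu.\tag{7}$$

**Proof of Theorem 3.2(i).** Take $n$ as in (6). If $n\log T>T/16$, then $L_T>T/(64\log T)$, which suffices.

Otherwise, put $N=\lceil\sqrt{nT\log T}\rceil\le T/2$ and $M=\lfloor T/(2N)\rfloor\ge T/(4N)$. By (6), at least $MN$ times in $[1,T]$ have $u_t\ge1/n$. Lemma A.1 and (5) yield a stream with $D^*\ge N/4$ and
$$2D\le32n(1+\log M)+16N^2/T\le128\,n\log T.$$
Therefore
$$L_T\ge\frac{N}{260\,n\log T}\ge\frac1{520}\sqrt{\frac T{L_T\log T}}.$$
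The claim follows because $520^{2/3}<65$. ∎

**Proof of Theorem 3.3.** If $\liminf u_t=0$, use stream (a) with $n=N$. Otherwise there is an $n$ such that $u_t\ge1/n$ for all large $t$. Apply Lemma A.1 to these times with $M=N$, and use stream (b). Then $D^*\ge N/4$, while $|K|$ and $2D$ are both at most $32n(1+\log N)+4$. ∎

**Proof of the lower bound in Theorem 3.1.** Here $\mu\ge h/2$. Take $n$ as in (6). If $n\le T/2$, then (6) and (7) give $T/(2n)\le4T/h$. Otherwise $h\le T<2n$. In both cases $h\le8n\le32L_T$.

Next let $N=\lceil\sqrt{hT}\rceil\le T$. There are at least $T/(2N)$ disjoint blocks of $N$ consecutive times, so one block $B$ has $\sum_B\gamma_t\le2N/T$. Use stream (b) with $K=\emptyset$. After the first $h$ times of $B$ we have $\alpha_t=\alpha\gamma_t$ on $B$. Hence $1+D\le1+h/2+N^2/T\le6h$, while $D^*\ge N/2$. This gives $L_T\ge\sqrt{T/h}/12$. ∎

### A.2 Upper bounds for prespecified rewards

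We measure all levels in units of $\alpha$, and we use $m$, $Q$ and the *low* times of Lemma A.2. Note that $m\le T$. Put $\delta=1/(2T)$, $\rho_0=1/2$ and $\rho_s=0$ for $s<0$. Under (2),
$$\alpha_t=\delta+\sum_{j\ge1}\gamma'_j\rho_{t-j}.$$

**Proof of the upper bound in Theorem 3.1.** By Lemma A.2, it suffices to show that $m\le23\sqrt{T/h}\,Q$ whenever $m\ge4h$.

The reward not yet paid out is $w_t=\sum_{j=1}^h\frac{h-j+1}h\rho_{t-j}$. It satisfies
$$w_1=\tfrac12,\qquad w_{t+1}=w_t+\delta-a_t,\qquad w_t\le h\alpha_t.$$
Let $d=\lceil4hT/m\rceil\le5hT/m$. Taking every $d$-th low time gives low times $t_1<\dots<t_k$ with gaps at least $d$, where
$$k=\lceil m/d\rceil\ge\max\{1,m^2/(5hT)\}\ge m/\sqrt{5hT}.$$
Put $t_0=1$, which is not low. Fix consecutive terms $s<t$ of $t_0,\dots,t_k$, and let $\Pi=\max(2h/m,w_s,\dots,w_t)$.

*The amount spent on $[s,t)$ is at least $\Pi/2$.* It is at least $w_r-w_t$ for every $r\in[s,t]$. It also equals $w_s+(t-s)\delta-w_t$, which is at least $2h/m-w_t$ because $s=1$ or $t-s\ge d$. Finally, $w_t<h/m\le\Pi/2$.

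*Each level on $[s,t)$ is at most $5\Pi/h$.* Let $h'=\lceil h/2\rceil$. For $r\in[s,t]$, the last $h'$ rewards before $r$ sum to at most $2w_r\le2\Pi$. Consider the $h-h'$ rewards preceding those.

- If $r-h'\ge s$, they sum to at most $2w_{r-h'}\le2\Pi$.
- Otherwise they are among the last $h$ rewards before $s$. The sum of the latter is $w_1\le\Pi$ if $s=1$, and at most $h\alpha_s\le\Pi$ if $s$ is low.

Hence $\alpha_r\le\delta+4\Pi/h\le5\Pi/h$.

As $5\Pi/h\ge1/m$, we get $\min(1,ma_r)\ge a_rh/(5\Pi)$ on $[s,t)$. Each of the $k$ intervals thus contributes at least $h/10$ to $Q$. Therefore $m\le10\sqrt{5T/h}\,Q$. ∎

**Proof of Theorem 3.2(ii).** For the geometric kernel,
$$\alpha_1\ge1/(2h),\qquad\alpha_{t+1}=\alpha_t+(\delta-a_t)/h\ge\alpha_t/2.$$
By Lemma A.2, it suffices to show that $m/Q=O(h)$ whenever $m\ge2eh$.

Before the first low time, $\log(\alpha_t/\alpha_{t+1})\le2a_t/(h\alpha_t)\le(2/h)\min(1,ma_t)$. Summing gives
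$$Q\ge\frac h2\log\frac m{2h}\ge\frac h2.\tag{8}$$

Next let $\Phi_t=\min(\alpha_t,2/m)$. Its increment at a low time is $(\delta-a_t)/h$. At any time the increment is at least $-a_t/h$. It is negative only if $\alpha_{t+1}<2/m$, in which case $a_t<4/m$. Hence
$$h(\Phi_{t+1}-\Phi_t)\ge\delta\,\mathbf 1\{t\text{ low}\}-(4/m)\min(1,ma_t).$$
Summing gives $2h/m\ge m/(2T)-4Q/m$. With (8), this yields $m^2\le16TQ$.

If $m\ge T/h$, it follows that $m/Q\le16h$. If $m<T/h$, we use (8) and the fact that $m/\log(m/(2h))$ increases on $[2eh,\infty)$:
$$\frac mQ\le\frac{2T}{h^2\log(T/(2h^2))}=O(h).\qquad∎$$

### A.3 Proof of Proposition 3.4

The proof of DMR's Theorem 3.3 shows that $\rho$AOB always has $\alpha_t\le\alpha$. On streams made of blank and fine tests, the recursion (3) produces only finitely many critical values up to time $T$. Fix $N\le T/2$, and give every fine test the support formed by these values and $0,\alpha/N,1$. Under $G_N$, the $C_t$ are independent. They equal $1$ at blank tests and have mean at least $(1-\alpha)/2\ge1/4$ at fine tests.

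Measure levels in units of $\alpha$. Let $B=(\tau,\tau+N]$ consist of fine tests, so that $D^*\ge N/2$. We have $\mathbf Ey_t\le4\,\mathbf E(C_ty_t)$. Summing (3) over $B$, with $y_0=0$, therefore gives
$$\mathbf E\sum_{t\in B}y_t\le4\,\mathbf E\Big[(1-C_\tau)y_\tau+\sum_{s\le\tau}\rho_s\sum_{t\in B}\gamma'_{t-s}\Big].\tag{9}$$

*First stream.* Let all other tests be blank. Then $\rho_s\le u_s$ for $s\le\tau$, and
$$\mathbf E\sum_B\alpha_t^0\le4\,\mathbf E\sum_BC_t\alpha^0_t\le4\sum_B\gamma_t.$$
With (9), this gives $\mathbf E\sum_B\alpha_t\le4\sum_Bu_t$. By (7), some block has $\sum_Bu_t\le4N/\mu$, and then
$$D\le8N^2/\mu.\tag{10}$$

*Second stream.* Let $A=8\mu$. Mark each integer $r\ge0$ independently with probability $\kappa_r=A/(A+r)$. For each $\tau\in\{0,\dots,T-N\}$, form a stream that is fine on $B$ and at the times $\tau-r\ge1$ with $r$ marked, and blank elsewhere. Let $v(r)$ be the sum, over the streams with $\tau>r$, of $\mathbf E\alpha_{\tau-r}$. Expectations now include the marks.

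Couple the streams so that $C_{\tau-r}$ is the same variable $C(r)$ in all of them. For every $r\ge-N$, the terms $\alpha^0$ contribute to $v(r)$ at most
$$\mathbf E\sum_{\tau>r}\gamma_{1+C(r+1)+\dots+C(\tau-1)}\le4,$$
because each index occurs at most four times in expectation.

The mark and the $p$-value at a given time are independent of the critical value at that time. Hence (3) gives, for $r\ge0$,
$$v(r)\le4+\sum_{j=1}^T\gamma'_j(1-\kappa_{r+j})v(r+j)+\tfrac34\kappa_{r+1}v(r+1).$$
Since $v(r)=0$ for $r\ge T$, downward induction shows that $v(r)\le32/\kappa_r$. Indeed, the right side is then at most $4+32(r+\mu)/A+24=32/\kappa_r$.

In particular, $v(0)\le32$ and $(1-\kappa_r)v(r)\le32r/A$. Summing (9) over $\tau$ and adding the terms $\alpha^0$ gives
$$\sum_\tau\mathbf E\sum_{B}\alpha_t\le4N+4(24+32N\mu/A)\le116N.$$
There are at least $T/2$ values of $\tau$, and the expected number of marks below $T$ is at most $1+A\log T$. So some $\tau$ and some choice of marks give
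$$D\le5\mu\log T+116N^2/T.\tag{11}$$

To conclude, if $\mu\ge\sqrt{T/\log T}$, use (10) with $N=\lceil\sqrt\mu\rceil$. Otherwise use (11) with $N=\lceil\sqrt{\mu T\log T}\rceil$. For large $T$, both choices satisfy $N\le T/2$ and give $L_T\ge c(T/\log T)^{1/4}$. ∎

### A.4 Proofs for optimal online FWER control

**Proof of Theorem 4.1.** We have $\bar\gamma(x+1)=\Gamma(x+1)-\Gamma(x)$ and $0\le a_t\le\alpha_t$. By induction, the clock is well defined and $n_t\le n_{t+1}\le n_t+1$. Hence $\sum_ta_t\le\alpha$ and $\alpha_t\ge\alpha\gamma_t$.

Let $t$ be the last informative time; if there is none, $D^*=0$. The clock does not move at blank tests, so $n_t\le k-1$. By convexity of $1/x$,
$$\alpha/\alpha_t\le(n_t+1)\ell(k).$$
Concavity of $\Gamma$ gives $a_s/\alpha_s\ge n_{s+1}-n_s$. Since $G$ is concave and $\alpha_s\ge\alpha_t$ for $s\le t$,
$$D\ge\sum_{s<t}\frac{a_s}{\alpha_s}G(\alpha_s)\ge n_tG(\alpha_t).$$

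Now take an oracle allocation $a^*$. If $a_s^*\le\alpha_s$, then $a_s^*\le a_s$. Otherwise $s\le t$ and $a_s^*>\alpha_t$, so that $G(a_s^*)\le a_s^*G(\alpha_t)/\alpha_t$. Therefore
$$D^*\le D+\frac{\alpha}{\alpha_t}G(\alpha_t)\le D+\ell(k)(n_t+1)G(\alpha_t)\le D+\ell(k)(1+D).\qquad∎$$

**Proof of Theorem 4.2.** *Upper bounds.* Theorem 4.1 with $\gamma_t\propto1/(t\ell(t))$ gives sufficiency in (ii). With $\gamma_t=1/(t\eta)$ and $\eta=\sum_{t\le T}1/t$, it gives the upper bound in (i) for $\beta=\alpha$.

Under independence, run the latter procedure with budget $\beta'=\beta/(1+\beta/\eta)$ in place of $\alpha$. Then $a_t\le\beta'/\eta$, so
$$-\sum_t\log(1-a_t)\le\frac{\beta'}{1-\beta'/\eta}=\beta,$$
and the FWER is at most $\alpha$. The preceding proof gives $L_T\le1+\alpha\eta/\beta'=1+\alpha+\alpha\eta/\beta$.

*Lower bounds.* Fix an integer $k\ge2$ and let $T\ge2k^3$. Let the first $k^3$ tests be blank. Afterwards take $S_t=\{0,s_t,1\}$ with $s_t=\alpha k/t\le1/k$. We claim that a valid procedure satisfies, on every outcome,
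$$\sum_{t\le T}a_t\mathbf 1\{p_t=1\}\le\beta.\tag{12}$$

Fix an outcome. First, $\alpha_t<1$ on it. Otherwise, making the earlier $p$-values non-null and deterministic would force a false rejection at time $t$.

Next let $H$ be the set of times with $p_t=1$ and $a_t>0$, so that $a_t=s_t$ on $H$. Declare the hypotheses outside $H$ false, with their $p$-values fixed at the given outcome. For $t\in H$, let the null $p$-value be $s_t$ on an event $E_t$ of probability $s_t$, and $1$ otherwise. At the first $E_t$ that occurs, the history agrees with the given outcome, so a false rejection is made. Thus $\mathbf P(\bigcup_HE_t)\le\alpha$.

Independent events $E_t$ give $\sum_Hs_t\le-\log(1-\alpha)$. Events whose union has probability $\min(1,\sum_Hs_t)$ give $\sum_Hs_t\le\alpha$. This proves (12).

Now take $G(u)=k^{-1}\min(1,u/s_T)$. Given the past, $p_t=1$ with probability at least $(1-1/k)^2$. By (12),
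$$\mathbf E\sum_ta_t\le\beta(1-1/k)^{-2}.$$
Let $\nu_t$ be the expected number of times $s\le t$ with $a_s>0$. On the stream truncated at $t\ge2k^3$, we have $D=\nu_t/k$. The oracle can afford the last $\lfloor t/(k+1)\rfloor\ge t/(k+2)$ tests, since each costs less than $\alpha(k+1)/t$. By the definition of $L_t$,
$$\nu_t\ge\frac t{(k+2)L_t}-k.$$
Summation by parts gives $\mathbf E\sum_ta_t\ge\sum_{t=2k^3}^T\frac{\alpha k}{t(t+1)}\nu_t$. Combining the last three bounds,
$$\sum_{t=2k^3}^T\frac1{(t+1)L_t}\le\Big(1+\frac2k\Big)\Big(\frac\beta\alpha\Big(1-\frac1k\Big)^{-2}+\frac1{2k}\Big).$$
Taking $k=2$ and $T\to\infty$ proves necessity in (ii). Taking $k=\lceil\log T\rceil$ and using $L_t\le L_T$ gives $L_T\ge(\alpha/\beta)(\log T-3\log\log T)-O(1)$. ∎

### A.5 Auxiliary lemmas

The proof of the first lemma combines Lindley's queueing recursion with a self-bounding argument in the style of Khas'minskii's lemma.

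**Lemma A.1 (screening).** *Let $V$ be the set of states visited by a strictly increasing, possibly stopped, Markov chain on the positive integers. Let $M,N,n\ge1$ be integers, and suppose that $MN$ given states each belong to $V$ with probability at least $1/n$. Among these states there are sets $K$ and $B$, with $K$ preceding $B$ and $N/2\le|B|\le N$, such that*
$$|K|+N\,\mathbf P(V\cap K=\emptyset,\ V\cap B\ne\emptyset)\le32n(1+\log M)+4N/M.$$

**Proof.** The chain observed on the given states is again Markov, so we may assume that the state space is $\{1,\dots,MN\}$. Split it into consecutive blocks $I_1,\dots,I_M$ of length $N$, and let $i(t)$ be the index of the block containing $t$. Put $A=32n$ and $x_i=(A/N)|V\cap I_i|$.

For $j\ge i(s)$ and $j\ge r$, define
$$\sigma(s,j)=\exp\Big(-\frac AN\sum_{t\in V\cap[s,(j-1)N]}\frac1{j-i(t)}\Big),\qquad\sigma_r(j)=\sigma((r-1)N+1,j).$$
In Step 5, $\sigma_1(j)$ will be the probability that the path avoids a random set $K$ placed before $I_j$.

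*Step 1: regular indices.* Let $q_1=0$ and $q_{r+1}=\max(0,q_r+1-x_r/2)$. Call $r$ *regular* if $q_r=0$, and let $b(r)$ be the largest regular index not exceeding $r$. If $b$ is regular, the recursion gives
$$x_{b-m}+\dots+x_{b-1}\ge2m\qquad(0\le m<b).\tag{13}$$
If $i+1$ is not regular, then $x_i/2=1+q_i-q_{i+1}$. Each maximal run of such $i$ starts with $q_i=0$, so telescoping gives
$$\sum_{i\le M:\ i+1\text{ not regular}}x_i\le2M.\tag{14}$$

*Step 2: a pathwise inequality.* Let $\phi(y,l)=(2l/(2l+y))^2$. For $s\in V\cap I_i$ and $i<r\le M$, define a weight $\omega(s,r)\ge0$ as follows.

- If $i+1$ is not regular, put $\omega(s,r)=\mathbf 1\{r=i+1\}$.
- Otherwise let $b=b(r)>i$ and $y=(A/N)|V\cap[s,(b-1)N]|>0$. Put $\omega(s,r)=\phi(y,r-b+1)-\phi(y,r-b)$.

The weight $\omega(s,r)$ depends only on the visits before $I_r$. We claim that
$$\sigma(s,j)\le\sum_{r=i+1}^j\omega(s,r)\,\sigma_r(j)\qquad(j>i).\tag{15}$$
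This is immediate in the first case.

In the second case, let $b=b(j)$ and $l=j-b+1$. List the visits in $[s,(b-1)N]$ backwards. If the $k$-th lies in $I_{b-m}$, then (13) gives $(k-1)A/N\ge2(m-1)$. Its block is therefore at distance at most $l+(k-1)A/(2N)$ from $j$. Together, these visits contribute to $-\log\sigma(s,j)$ at least
$$\int_0^y\frac{dv}{l+v/2}=-\log\phi(y,l).$$
Hence $\sigma(s,j)\le\phi(y,l)\sigma_b(j)$. Since $\phi(y,l)=\sum_{r=b}^j\omega(s,r)$ and $\sigma_r(j)$ is nondecreasing in $r$, (15) follows.

*Step 3: most states have small weight.* Let $\Omega(s)=\sum_r\omega(s,r)$. By (14), the visits in the first case contribute at most $2MN/A$ to $\sum_{s\in V}\Omega(s)$.

For the second case, fix a regular $b\le M$ and let $l_b=|\{r\le M:b(r)=b\}|$. The weights with $b(r)=b$ telescope to $\phi(y,l_b)$. Distinct visits $s$ give distinct positive multiples $y$ of $A/N$, so these terms sum to at most
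$$\frac NA\int_0^\infty\phi(y,l_b)\,dy=\frac{2Nl_b}A.$$
As $\sum_bl_b=M$, we obtain $\sum_{s\in V}\Omega(s)\le4MN/A$ on every path. Taking expectations and using $\mathbf P(s\in V)\ge1/n$ gives
$$\sum_s\mathbf E[\Omega(s)\mid s\in V]\le MN/8.$$

Call $s$ *good* if $\mathbf E[\Omega(s)\mid s\in V]\le1/2$, and let $B_j$ be the deterministic set of good states in $I_j$. At most $MN/4$ states are not good. Hence $|B_j|\ge N/2$ for at least $M/2$ indices $j$.

*Step 4: self-bounding.* Let $\chi_j=\mathbf 1\{V\cap B_j\ne\emptyset\}$ and $Z_r=\sum_{j\ge r}\chi_j\sigma_r(j)$. Define
$$z=1+\max_{s\text{ good}}\mathbf E\Big[\sum_{j>i(s)}\chi_j\sigma(s,j)\,\Big|\,s\in V\Big]\le M.$$
If $s$ is the first good state visited in $I_r\cup\dots\cup I_M$, then $Z_r\le1+\sum_{j>i(s)}\chi_j\sigma(s,j)$. This bound depends only on the path from $s$ onwards. If there is no such state, $Z_r=0$. By the Markov property,
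$$\mathbf E[Z_r\mid\text{visits before }I_r]\le z.$$
For a good state $s$, (15) now gives
$$\mathbf E\Big[\sum_{j>i(s)}\chi_j\sigma(s,j)\,\Big|\,s\in V\Big]\le\mathbf E\Big[\sum_{r>i(s)}\omega(s,r)Z_r\,\Big|\,s\in V\Big]\le\frac z2.$$
Thus $z\le1+z/2$, and so $\mathbf EZ_1\le z\le2$.

*Step 5: choice of $B$ and $K$.* By Steps 3 and 4, some $j$ has $|B_j|\ge N/2$ and $\mathbf E[\chi_j\sigma_1(j)]\le4/M$. Take $B=B_j$. Independently of the chain and of each other, put the states $t$ with $i(t)<j$ in $K$ with probability $1-\exp(-A/(N(j-i(t))))$. Then
$$\mathbf E|K|\le A(1+\log M),\qquad\mathbf P(V\cap K=\emptyset\mid V)=\sigma_1(j).$$
The required inequality holds on average over $K$, and hence for some $K$. ∎

**Lemma A.2.** *Consider deterministic critical values on a finite stream. Let $m\ge0$ be the largest integer such that at least $m$ times satisfy $m\alpha_t<\alpha$, and call these times low. Put $Q=\sum_t\min(1,ma_t/\alpha)$. If $m\le\kappa(1+Q)$, then $D^*\le(1+2\kappa)(1+D)$ for every $G$.*

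**Proof.** Let $a^*$ be an oracle allocation and $J=\{t:a_t^*>\alpha_t\}$. Outside $J$ we have $a_t^*\le a_t$, so these times contribute at most $D$ to $D^*$.

At most $m+1$ times have $a_t^*\ge\alpha/(m+1)$. The other times in $J$ have $\alpha_t<\alpha/(m+1)$, and by maximality of $m$ there are at most $m$ of them. Hence $|J|\le2m+1$, which settles the case $m=0$.

For $m\ge1$, bound one term of $J$ by $1$ and apply Jensen's inequality to the others. This gives $D^*\le D+1+2mG(\alpha/m)$. Finally, $G(a)\ge G(\alpha/m)\min(1,ma/\alpha)$ for all $a$, so
$$mG(\alpha/m)\le\kappa(1+Q)G(\alpha/m)\le\kappa(1+D).\qquad∎$$
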